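# A short proof of the limit theorem for optimal shrinkage portfolios in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Okhrin and Parolya (2023) determined the almost sure asymptotics of the optimal intensity for shrinking the sample mean-variance portfolio towards a target, when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c\neq1$. We give a short proof which treats $c<1$ and $c>1$ together and quotes no result of random matrix theory. Apart from elementary facts, it uses two textbook probability inequalities. The moment condition of order $4+\varepsilon$ is unchanged, and the assumption on the slope of the efficient frontier is not needed. For $c>1$, one constant in the stated limit has to be corrected.

JEL Classification: G11, C13, C58

*Keywords:* expected utility portfolio, shrinkage, large-dimensional asymptotics, Moore–Penrose inverse.

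## 1 Introduction

In the framework of Markowitz (1952), an investor with risk aversion $\gamma>0$ maximizes $w'\mu_n-\frac\gamma2w'\Sigma_nw$ subject to $w'\mathbf 1=1$. Here $\mu_n$ and $\Sigma_n$ are the mean vector and the covariance matrix of $p$ asset returns. As $\gamma$ varies, the solutions trace out the efficient frontier, whose parameters are
$$
R_{GMV}=\frac{\mathbf 1'\Sigma_n^{-1}\mu_n}{\mathbf 1'\Sigma_n^{-1}\mathbf 1},\qquad
V_{GMV}=\frac1{\mathbf 1'\Sigma_n^{-1}\mathbf 1},\qquad
s=\mu_n'\Sigma_n^{-1}\mu_n-\frac{R_{GMV}^2}{V_{GMV}} .
$$

Plugging in sample moments works badly when $p$ is comparable to $n$ (see El Karoui (2010)). Bodnar, Okhrin and Parolya (2023), henceforth BOP, therefore shrink the sample portfolio towards a target. Their main result, Theorems 2.1 and 2.2 of that paper, expresses the optimal intensity asymptotically through $c$, the frontier parameters, and the mean and variance of the target.

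Their proof has seven lemmas, six of which list 39 formulas for bilinear forms. It imports the resolvent theorem of Rubio and Mestre (2011) and a result of Pan (2014). It removes the sample mean by rank-one updates of the inverse and of the Moore–Penrose inverse, and it runs separately for $c<1$ and $c>1$. The imported part is itself delicate. Stark and Dörnemann (2026) give a counterexample to an averaging lemma used by Rubio and Mestre, and reprove the almost sure resolvent limit under eight moments. We have not found a simpler proof of the BOP theorems in the literature.

The aim of this paper is to replace these computations by one formula, Proposition 2.1, and to prove that formula from first principles. Three observations make this possible.

1. If a constant coordinate is appended to each standardized observation, the vector remains isotropic. The sample mean then needs no probabilistic analysis of its own.
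2. The inverse, the Moore–Penrose inverse and their squares are Taylor coefficients of one ridge inverse. The expansion requires only a crude spectral gap, which follows from the same ridge limit by splitting the sample.
3. After whitening, the sample portfolio is asymptotically the generalized inverse applied to a single vector. The intensity then depends only on the length of the resulting vector and on two inner products.

The ingredients have predecessors. Lemma 4.1 is a version of the isotropic Marchenko–Pastur law of Bai, Miao and Pan (2007), and we prove it by the standard leave-one-out and martingale method (see Bai and Silverstein (2010)). Forms involving the sample mean were studied by El Karoui and Kösters (2011), Pan and Zhou (2011) and Pan (2014). Appending a constant is the intercept device of regression, applied to portfolios by Pav (2013). Lemma 4.2 is a weak form of the theorem of Bai and Yin (1993), and its proof uses the small-ball method of Koltchinskii and Mendelson (2015). Passing from ridge inverses to pseudo-inverses is familiar from Hastie et al. (2022) and Bodnar and Parolya (2024). Our contribution is the way these ideas are combined.

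Section 2 states the results and Section 3 summarizes them. The Appendix contains the complete proofs.

## 2 Optimal shrinkage intensity of the mean-variance portfolio

The $p\times n$ matrix of observed returns is
$$
Y_n=\mu_n\mathbf 1'+\Sigma_n^{1/2}X_n ,
$$
where $X_n=(x_1,\dots,x_n)$ has i.i.d. real entries with mean zero and variance one. Their law may depend on $n$, and no relation between the matrices $X_n$ for different $n$ is required. We use the first two assumptions of BOP.

**(A1)** $\Sigma_n$ is nonrandom and positive definite.

**(A2)** For some $\varepsilon>0$, the absolute moments of order $4+\varepsilon$ of the entries of $X_n$ are bounded uniformly in $n$.

Their third assumption, (A3), keeps $s$ away from zero and will not be used. No bounds are imposed on $\mu_n$, $\Sigma_n$ or the target.

From now on we usually drop the index $n$. Put
$$
\bar x=\tfrac1nX\mathbf 1,\qquad \mathbf V=\tfrac1nXX'-\bar x\bar x' .
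$$
The sample mean and the sample covariance matrix are $\bar y=\mu+\Sigma^{1/2}\bar x$ and $S=\Sigma^{1/2}\mathbf V\Sigma^{1/2}$. Following BOP, let $S^*=\Sigma^{-1/2}\mathbf V^+\Sigma^{-1/2}$, where $+$ denotes the Moore–Penrose inverse. Thus $S^*=S^{-1}$ whenever $S$ is invertible. The sample portfolio is
$$
\hat w=\frac{S^*\mathbf 1}{\mathbf 1'S^*\mathbf 1}+\gamma^{-1}\hat Q\bar y,\qquad
\hat Q=S^*-\frac{S^*\mathbf 1\mathbf 1'S^*}{\mathbf 1'S^*\mathbf 1}. \tag{2.1}
$$

The target $b$ satisfies $b'\mathbf 1=1$ and is either nonrandom or independent of $Y_n$. Write $R_b=b'\mu$ and $V_b=b'\Sigma b$. For fixed $\beta>0$, the objective $w'\mu-\frac\beta2w'\Sigma w$ is maximized on the line $w=\alpha\hat w+(1-\alpha)b$ at
$$
\alpha_n=\beta^{-1}\frac{(\hat w-b)'(\mu-\beta\Sigma b)}{(\hat w-b)'\Sigma(\hat w-b)}. \tag{2.2}
$$
BOP denote this intensity by $\alpha_n^*$ for $c<1$ and by $\alpha_n^+$ for $c>1$. The proof will show that, almost surely, the denominators in (2.1) and (2.2) are positive for all large $n$.

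### 2.1 Case $c<1$

**Theorem 2.1.** *Assume (A1) and (A2), and let $p/n\to c\in(0,1)$. Then, almost surely, $S$ is invertible for all large $n$ and $|\alpha_n-\alpha^*|\to0$, where*
$$
\alpha^*=\beta^{-1}\frac{(R_{GMV}-R_b)\left(1+\frac{\beta/\gamma}{1-c}\right)+\beta(V_b-V_{GMV})+\frac{\gamma^{-1}}{1-c}s}
{\frac{1}{1-c}V_{GMV}-2\left(V_{GMV}+\frac{\gamma^{-1}}{1-c}(R_b-R_{GMV})\right)+\frac{\gamma^{-2}}{(1-c)^3}(s+c)+V_b}.
$$

This is Theorem 2.1 of BOP without (A3).

### 2.2 Case $c>1$

**Theorem 2.2.** *Assume (A1) and (A2), and let $p/n\to c\in(1,\infty)$. Then, almost surely, $|\alpha_n-\alpha^+|\to0$, where*
$$
\alpha^+=\beta^{-1}\frac{(R_{GMV}-R_b)\left(1+\frac{\beta/\gamma}{c(c-1)}\right)+\beta(V_b-V_{GMV})+\frac{\gamma^{-1}}{c(c-1)}s}
{\frac{c^2}{c-1}V_{GMV}-2\left(V_{GMV}+\frac{\gamma^{-1}}{c(c-1)}(R_b-R_{GMV})\right)+\frac{\gamma^{-2}}{(c-1)^3}(s+c)+V_b}.
$$

**Remark 1.** The revised text of BOP has $s+c^2$ in place of $s+c$, and in that form the statement is false. Take $\Sigma=I$, $b=\mathbf 1/p$, a unit vector $\mu\perp\mathbf 1$, $\beta=\gamma=1$ and $c=2$. Then (A3) holds and Theorem 2.2 gives $\alpha_n\to1/6$, whereas the formula with $s+c^2$ gives $1/10$.

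The discrepancy comes from their Lemma 5.5, which assigns the limit $c/(c-1)$ to
$$
\bar x'\big((XX'/n)^+\big)^2\bar x=\mathbf 1'(X'X)^{-1}\mathbf 1 .
$$
For Gaussian entries this variable is distributed as $n/\chi^2_{p-n+1}$, so its limit is $1/(c-1)$. An earlier arXiv version of BOP has $s+c$, in agreement with Theorem 2.2.

**Remark 2.** The quantities $\alpha_n$, $\alpha^*$ and $\alpha^+$ are affine in $1/\beta$. Hence both theorems extend to the minimum variance calibration $\beta=\infty$.

### 2.3 The limit behind both cases

Define
$$
\kappa_1=\begin{cases}\dfrac1{1-c},&c<1,\\[2mm]\dfrac1{c(c-1)},&c>1,\end{cases}
\qquad\qquad \kappa_2=\frac1{|1-c|^3}. \tag{2.3}
$$

**Proposition 2.1.** *Assume (A2), and let $p/n\to c\in(0,\infty)\setminus\{1\}$. Let $\theta,\tilde\theta\in\mathbb R^p$ and $a,\tilde a\in\mathbb R$ be jointly independent of $X_n$, with norms bounded by a constant not depending on $n$. Then, for $j=1,2$,*
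$$
(\tilde\theta+\tilde a\bar x)'(\mathbf V^+)^j(\theta+a\bar x)-\kappa_j\,(\tilde\theta'\theta+c\,\tilde aa)\xrightarrow{a.s.}0 .
$$
*If $c<1$, then $\mathbf V$ is almost surely invertible for all large $n$.*

In these forms, $\bar x$ behaves like a fixed vector of squared length $c$ that is orthogonal to $\theta$ and $\tilde\theta$, and $(\mathbf V^+)^j$ behaves like $\kappa_jI$.

## 3 Summary

Both limit theorems follow from Proposition 2.1, and the two regimes differ only in the constants (2.3). The argument uses real ridge parameters only. It needs no Stieltjes inversion, no update formula for the Moore–Penrose inverse and no bound on the largest sample eigenvalue.

It also justifies two steps that the proof in BOP leaves open. One is the passage to ridge parameter zero, a point outside the domain of the uniform convergence invoked there. The other is the lower bound on the denominator of (2.2).

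## 4 Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Two standard inequalities are quoted.

**(I1)** *Burkholder's inequality* (Hall and Heyde (1980), Theorem 2.10, combined with Minkowski's inequality). For $q\ge2$ and martingale differences $\xi_i$,
$$
\Big\|\sum_i\xi_i\Big\|_q^2\le C_q\sum_i\|\xi_i\|_q^2 .
$$

**(I2)** *The Rademacher bound* (Mohri, Rostamizadeh and Talwalkar (2018), Theorem 3.3 and Lemma 5.7). Let $z_1,\dots,z_k$ be i.i.d. integrable vectors in $\mathbb R^d$. Let $T\subset\mathbb R^d$ be nonempty and compact, and let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz. Put $\zeta=k^{-1}\sum_i\omega_iz_i$, where the $\omega_i$ are independent uniform signs, independent of the $z_i$. For $\eta>0$, with probability at least $1-e^{-2k\eta^2}$,
$$
\frac1k\sum_{i=1}^k\phi(v'z_i)\ \ge\ E\phi(v'z_1)-2E\sup_{u\in T}u'\zeta-\eta\qquad\text{for all }v\in T .
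$$

The two lemmas below share the following setting. For each $n$, the vectors $z_1,\dots,z_N\in\mathbb R^d$ are i.i.d. copies of $z$, and
$$
W=\frac1N\sum_{i=1}^Nz_iz_i' .
$$
The ratios $d/n$ and $N/n$ have positive finite limits, and $d/N\to\varrho$. Either $z=x$ or $z=(1,x')'$, where the coordinates of $x$ are i.i.d. with the law of an entry of $X_n$.

Put $r=2+\varepsilon/2$. In both cases there is a constant $K$, independent of $n$, such that for all vectors $u$ and symmetric matrices $M$,
$$
Ezz'=I,\qquad\|u'z\|_{2r}\le K|u|,\qquad\operatorname{Var}(z'Mz)\le K\operatorname{tr}M^2. \tag{4.1}
$$
The second bound follows from (I1). For $z=x$, the variance in the third equals $(\nu_4-1)\sum_jM_{jj}^2+2\sum_{j\ne l}M_{jl}^2$, where $\nu_4$ is the fourth moment of an entry. A constant coordinate, indexed by $0$, adds to $z'Mz$ only a constant and a linear term of variance $4\sum_{j\ge1}M_{0j}^2$.

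For $t>0$, let $m=m_\varrho(t)$ be the positive solution of
$$
\frac1m=t+\frac1{1+\varrho m}. \tag{4.2}
$$
It exists and is unique, because (4.2) is the quadratic equation $\varrho tm^2+(t+1-\varrho)m-1=0$, whose roots have opposite signs.

**Lemma 4.1.** *Fix $t>0$ and put $G=(W+tI)^{-1}$. Then $d^{-1}\operatorname{tr}G\to m$ almost surely. Moreover, $u'Gv-m\,u'v\to0$ almost surely whenever the pair $(u,v)$ is independent of the sample and has uniformly bounded norms.*

*Proof.* First let $u$ be a nonrandom unit vector. All $O$-terms below are uniform in $u$. Put
$$
G_i=(W-z_iz_i'/N+tI)^{-1},\qquad q_i=z_i'G_iz_i/N\ge0 .
$$
The matrix $G_i$ is independent of $z_i$ and has norm at most $1/t$. The Sherman–Morrison formula and (4.1) give
$$
Gz_i=\frac{G_iz_i}{1+q_i},\qquad
\|u'(G_i-G)u\|_r=\Big\|\frac{(u'G_iz_i)^2}{N(1+q_i)}\Big\|_r\le\frac{K^2}{Nt^2}. \tag{4.3}
$$

Let $E_i$ denote expectation given $z_1,\dots,z_i$. Since $(E_i-E_{i-1})G_i=0$, (I1) and (4.3) yield
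$$
\|u'Gu-Eu'Gu\|_r=\Big\|\sum_{i=1}^N(E_i-E_{i-1})\,u'(G-G_i)u\Big\|_r=O(N^{-1/2}). \tag{4.4}
$$

Next we compute the mean. Let $\tau=E\operatorname{tr}G/N\ge0$. By (4.1), $\|q_1-\operatorname{tr}G_1/N\|_2^2\le Kd/(Nt)^2$. Summing (4.3) and (4.4) over an orthonormal basis gives $\|\operatorname{tr}G_1/N-\tau\|_2=O(N^{-1/2})$. Therefore $\|q_1-\tau\|_2=O(N^{-1/2})$.

From $I-tG=GW$, exchangeability and (4.3),
$$
1-tEu'Gu=E\,\frac{(u'G_1z_1)(z_1'u)}{1+q_1}=\frac{Eu'G_1u}{1+\tau}+O(N^{-1/2}).
$$
Indeed, replacing $q_1$ by $\tau$ costs at most $\|u'G_1z_1\|_4\|z_1'u\|_4\|q_1-\tau\|_2$. By (4.3) we may also replace $G_1$ by $G$. Hence
$$
Eu'Gu=m_n+O(N^{-1/2}),\qquad\text{where}\quad\frac1{m_n}=t+\frac1{1+\tau}.
$$
Summing over a basis gives $\tau=(d/N)m_n+O(N^{-1/2})$. Thus every limit point of $m_n\in[1/(1+t),1/t]$ solves (4.2), and $m_n\to m$.

We have shown that $\|u'Gu-m_n\|_r=O(N^{-1/2})$. The same bound holds for $d^{-1}\operatorname{tr}G-m_n$ by Minkowski's inequality, and for an independent random unit vector $u$ by conditioning. Since $r/2>1$, Markov's inequality and the Borel–Cantelli lemma give almost sure convergence. Scaling and polarization complete the proof. ∎

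**Lemma 4.2.** *If $\varrho<1$, there is a constant $\delta>0$ such that, almost surely, $\lambda_{\min}(W)\ge\delta$ for all large $n$.*

*Proof.* The idea is that a first part of the sample leaves only a small set of directions uncontrolled, and the second part controls these.

Fix $\varrho_1\in(\varrho,1)$ and put
$$
N_1=\lceil d/\varrho_1\rceil,\qquad k=N-N_1,\qquad W_*=\frac1{N_1}\sum_{i\le N_1}z_iz_i' .
$$
Both $N_1/n$ and $k/n$ have positive limits.

Let $\phi(\xi)=\xi^2/(1+\xi^2)$, which is 1-Lipschitz, and define $\eta$ by $3\eta=1/(1+K^4)$. For a unit vector $v$ and $\xi=v'z$, the Cauchy–Schwarz inequality gives $1=(E\xi^2)^2\le E\phi(\xi)\,E(\xi^2+\xi^4)$. Hence $E\phi(v'z)\ge3\eta$.

Equation (4.2) implies $m_{\varrho_1}(t)\le1+\varrho_1m_{\varrho_1}(t)$, so $m_{\varrho_1}(t)\le1/(1-\varrho_1)$ for all $t>0$. By Lemma 4.1 applied to $W_*$, we can therefore fix $t>0$ so small that, almost surely for all large $n$,
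$$
2\sqrt{2t\,k^{-1}\operatorname{tr}(W_*+tI)^{-1}}\le\eta. \tag{4.5}
$$

Condition on values of $z_1,\dots,z_{N_1}$ for which (4.5) holds, and let
$$
T=\{v:\ |v|=1,\ v'W_*v\le t\}.
$$
Unit vectors outside $T$ satisfy $v'Wv\ge N_1t/N$. If $T$ is nonempty, apply (I2) to the remaining $k$ observations. For $v\in T$,
$$
(v'\zeta)^2\le v'(W_*+tI)v\cdot\zeta'(W_*+tI)^{-1}\zeta\le2t\,\zeta'(W_*+tI)^{-1}\zeta .
$$
Since $E\zeta\zeta'=I/k$, Jensen's inequality and (4.5) give $2E\sup_{v\in T}v'\zeta\le\eta$. So, with conditional probability at least $1-e^{-2k\eta^2}$,
$$
v'Wv\ge\frac1N\sum_{i>N_1}\phi(v'z_i)\ge\frac{k\eta}N\qquad\text{for all }v\in T .
$$

Thus the event that (4.5) holds but $\lambda_{\min}(W)<\min(N_1t,k\eta)/N$ has probability at most $e^{-2k\eta^2}$, which is summable in $n$. The threshold has a positive limit, and the Borel–Cantelli lemma finishes the proof. ∎

*Proof of Proposition 2.1.* By polarization it suffices to treat $\tilde\theta=\theta$ and $\tilde a=a$. Put $y=\theta+a\bar x$ and $\ell=|\theta|^2+ca^2$.

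*Step 1: the ridge inverse.* Take $z_i=(1,x_i')'$, so that $N=n$, $d=p+1$, $\varrho=c$ and
$$
W=\begin{pmatrix}1&\bar x'\\ \bar x&\mathbf V+\bar x\bar x'\end{pmatrix}.
$$
Let $e_0$ be the first coordinate vector and $u=(-a,\theta')'$. In $W+tI-te_0e_0'$, the upper left entry is $1$ and its Schur complement is $\mathbf V+tI$. Block inversion and then the Sherman–Morrison formula give
$$
a^2+y'(\mathbf V+tI)^{-1}y=u'(W+tI-te_0e_0')^{-1}u=u'Gu+\frac{t\,(e_0'Gu)^2}{1-t\,e_0'Ge_0}.
$$
By (4.2), $1-tm=m/(1+cm)>0$. Lemma 4.1 shows that the right-hand side is
$$
m|\theta|^2+a^2\Big(m+\frac{tm^2}{1-tm}\Big)+o(1)=m|\theta|^2+a^2(1+cm)+o(1).
$$
Consequently, almost surely,
$$
y'(\mathbf V+tI)^{-1}y-m_c(t)\,\ell\to0\qquad\text{for all rational }t>0. \tag{4.6}
$$

*Step 2: the gap.* Let $c<1$. For $v\in\mathbb R^p$ and $\tilde v=(-\bar x'v,v')'$ we have $v'\mathbf Vv=\tilde v'W\tilde v\ge\lambda_{\min}(W)|v|^2$. By Lemma 4.2, $\lambda_{\min}(\mathbf V)\ge\delta$ for all large $n$, so $\mathbf V$ is invertible.

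Let $c>1$, and let $J=I-\mathbf 1\mathbf 1'/n$ be the centering projection. Then $\mathbf V=XJX'/n$ has the same nonzero eigenvalues as $JX'XJ/n$. The corresponding eigenvectors of the latter matrix lie in the range of $J$, so these eigenvalues are at least $\lambda_{\min}(X'X/n)$. Lemma 4.2 applies to the rows of $X$, with $d=n$, $N=p$ and $\varrho=1/c$.

In both cases there is thus a $\delta>0$ such that, almost surely for all large $n$, the spectrum of $\mathbf V$ lies in $\{0\}\cup[\delta,\infty)$.

*Step 3: comparison of Taylor coefficients.* The function $H(t)=t\,m_c(t)$ solves $cH^2+(t+1-c)H=t$. Hence
$$
H(t)=\frac{c-1-t+\sqrt{(t+1-c)^2+4ct}}{2c},
$$
which is smooth at $t=0$ because $c\neq1$. Write $H(t)=\kappa_0+\kappa_1t-\kappa_2t^2+O(t^3)$. Then $\kappa_0=\max(0,1-1/c)$, and comparing powers of $t$ in the quadratic equation gives
$$
|1-c|\,\kappa_1=1-\kappa_0,\qquad|1-c|\,\kappa_2=\kappa_1(1+c\kappa_1).
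$$
These are the constants in (2.3).

Fix an outcome for which (4.6) and Step 2 hold. Let $f_0$ be the squared length of the projection of $y$ onto $\ker\mathbf V$, and let $f_j=y'(\mathbf V^+)^jy$ for $j=1,2,3$. By Step 2, for large $n$ each $f_j$ is at most a constant times $y'(\mathbf V+I)^{-1}y$, which is bounded by (4.6). For $\lambda>0$,
$$
\frac t{\lambda+t}=\frac t\lambda-\frac{t^2}{\lambda^2}+\frac{t^3}{\lambda^2(\lambda+t)},
$$
so the spectral theorem gives
$$
\big|\,t\,y'(\mathbf V+tI)^{-1}y-f_0-f_1t+f_2t^2\,\big|\le f_3t^3 .
$$

Take any subsequence along which $\ell,f_0,\dots,f_3$ converge. By (4.6), their limits satisfy
$$
H(t)\,\ell=f_0+f_1t-f_2t^2+O(t^3)
$$
as $t\downarrow0$ through the rationals. Uniqueness of Taylor coefficients forces $f_1=\kappa_1\ell$ and $f_2=\kappa_2\ell$ in the limit. Since the sequences are bounded and the subsequence was arbitrary, $f_j-\kappa_j\ell\to0$ for $j=1,2$. ∎

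*Proof of Theorems 2.1 and 2.2.* Put
$$
\sigma=V_{GMV}^{1/2},\qquad e=\sigma\Sigma^{-1/2}\mathbf 1,\qquad
\nu=\Sigma^{-1/2}(\mu-R_{GMV}\mathbf 1),\qquad g=\Sigma^{1/2}b .
$$
The definitions give
$$
|e|=1,\quad e'\nu=0,\quad|\nu|^2=s,\quad e'g=\sigma,\quad\nu'g=R_b-R_{GMV},\quad|g|^2=V_b. \tag{4.7}
$$
Let $L=(1+s+V_b)^{1/2}$. Then $1$, $|\nu|$, $|g|$ and $\sigma=e'g$ are all at most $L$. We apply Proposition 2.1 to $e$ and to the other vectors divided by $L$. All $o$-terms hold almost surely.

Since $\hat Q\mathbf 1=0$ and $(\hat w-b)'\mathbf 1=0$, we may subtract $R_{GMV}\mathbf 1$ from $\bar y$ in (2.1) and from $\mu$ in (2.2). With $\hat h=\Sigma^{1/2}\hat w$, these formulas become
$$
\hat h=\mathbf V^+\big(\psi e+\gamma^{-1}(\nu+\bar x)\big),\qquad
\psi=\frac{\sigma-\gamma^{-1}e'\mathbf V^+(\nu+\bar x)}{e'\mathbf V^+e},\qquad
\beta\alpha_n=\frac{(\hat h-g)'(\nu-\beta g)}{|\hat h-g|^2}.
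$$

Proposition 2.1 gives $e'\mathbf V^+e\to\kappa_1>0$, $|\mathbf V^+e|^2\to\kappa_2$ and $e'\mathbf V^+(\nu+\bar x)=o(L)$. Hence $\psi=\sigma/\kappa_1+o(L)$ and, with an error measured in Euclidean norm,
$$
\hat h=\mathbf V^+\big(\kappa_1^{-1}h+\gamma^{-1}\bar x\big)+o(L),\qquad\text{where}\quad h=\sigma e+\kappa_1\gamma^{-1}\nu .
$$
Applying the proposition once more,
$$
\hat h'\nu=h'\nu+o(L^2),\qquad\hat h'g=h'g+o(L^2),\qquad
|\hat h|^2=\frac{\kappa_2}{\kappa_1^2}|h|^2+\frac{c\kappa_2}{\gamma^2}+o(L^2).
$$
Therefore $\beta\alpha_n=\big(A+o(L^2)\big)/\big(B+o(L^2)\big)$, where
$$
A=(h-g)'(\nu-\beta g),\qquad
B=|h-g|^2+\Big(\frac{\kappa_2}{\kappa_1^2}-1\Big)|h|^2+\frac{c\kappa_2}{\gamma^2}.
$$

The ratio $\kappa_2/\kappa_1^2$ equals $1/(1-c)$ for $c<1$ and $c^2/(c-1)$ for $c>1$. In both cases it exceeds one. Moreover,
$$
s\le\gamma^2\kappa_1^{-2}|h|^2,\qquad V_b\le2|h-g|^2+2|h|^2 .
$$
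Hence $B\ge c_0L^2$ for a constant $c_0>0$ depending only on $c$ and $\gamma$. Since $A=O(L^2)$, it follows that $\beta\alpha_n-A/B\to0$.

Finally, (4.7) gives
$$
\begin{aligned}
A&=(R_{GMV}-R_b)\Big(1+\frac{\beta\kappa_1}\gamma\Big)+\beta(V_b-V_{GMV})+\frac{\kappa_1}\gamma s,\\
B&=\frac{\kappa_2}{\kappa_1^2}V_{GMV}-2\Big(V_{GMV}+\frac{\kappa_1}\gamma(R_b-R_{GMV})\Big)+\frac{\kappa_2}{\gamma^2}(s+c)+V_b .
\end{aligned}
$$
By (2.3), $A/(\beta B)$ equals $\alpha^*$ for $c<1$ and $\alpha^+$ for $c>1$. The invertibility of $S$ for $c<1$ is part of Proposition 2.1. ∎
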